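# CHART: Repairing Sparse and Corrupted Preference Data When the Choice Model Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that repair incomplete and corrupted preference data rely on a known parametric structure, such as the Bradley–Terry–Luce (BTL) model or low rank under a given link. We show that this knowledge is unnecessary. Let the preference probabilities be an unknown, non-degenerate, $s$-smooth function of unknown, well-spread positions in $d$ dimensions. An adversary overwrites a small constant fraction of the pairs involving each of the $n$ responses. From $O(n\log^2 n)$ random pairs, each compared often enough, a polynomial-time algorithm estimates the preference matrix to entrywise error $O(n^{-s/2d})$. The exceptional entries form a fraction of each row proportional to the corruption rate, which is unavoidable. Earlier guarantees for smooth latent-variable matrices are only inverse polylogarithmic at this sparsity. We determine the minimax rate in the sparse regime, up to logarithms, jointly in the number of pairs, the comparisons per pair and the corruption rate. For equally spaced scalar scores, exact ranking takes $n^{\max\{1,\,3/(s+1)\}}$ clean pairs, up to logarithms. Thus two derivatives are necessary and sufficient for exact ranking from a near-linear number of pairs, and they still suffice under corruption.

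## 1 Introduction

Preference learning for language models needs reliable comparisons among many responses. Usually few pairs are compared, and some reported results are manipulated.

***Low-rank repair:*** Nguyen, Naresh and Tulabandhula (2024) propose CURATRON, which transforms the data by a known link function and then applies matrix completion and robust PCA. Their guarantee for large corruptions requires all pairs. Their guarantee for $O(n\log n)$ pairs concerns BTL with corruptions of vanishing magnitude. They leave mixtures, intransitive preferences and minimax rates as open directions.

***The cost of an unknown model:*** A wrong link or a mixed population destroys the exact low rank. One could instead assume only that similar responses fare similarly. But with $n\operatorname{polylog} n$ pairs, two given responses almost never share an opponent. A response's observed win rate also depends on which opponents it happened to meet, and repeating the comparisons does not remove this error.

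***Framing the problem:*** This raises three questions.

1. Can a near-linear number of pairs give polynomially small error when the choice model is unknown?
2. Can this be done efficiently when a constant fraction of every response's pairs is corrupted?
3. What are the optimal rates, and when is exact ranking possible?

***Contributions:***

1. ***Algorithm and guarantees:*** We answer the first two questions positively with CHART (Completion by Huber fits And Re-estimated Test scores), in Theorem 1. It covers unknown links, intransitive low-rank models and BTL mixtures (Section 6).
2. ***Ranking:*** For scalar scores, CHART matches the resolution attainable under a known BTL model, up to logarithms, over a wide range of noise levels (Theorem 2).
3. ***Lower bounds:*** Theorem 3 shows that the estimation rate is optimal. Corollary 1 gives the number of pairs needed for exact ranking.

## 2 Related Work

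Below, $m$ is the number of observed pairs and $K$ is the number of comparisons per pair.

**Parametric ranking models:** Rajkumar and Agarwal (2016) rank from $O(nr\log n)$ pairs when a known link makes the matrix rank $r$. For BTL, Chen et al. (2019) obtain the optimal score resolution $\sqrt{n\log n/(mK)}$. Agarwal et al. (2020) study BTL under adversarial corruption. Their adversary may see the comparison graph, while ours may not. All of these works take the model as known.

**Nonparametric models:** Stochastically transitive models and unknown links are treated by Shah et al. (2017), Chatterjee and Mukherjee (2019) and Pananjady et al. (2020). For smooth latent-variable matrices, Xu (2018) bounds the root mean squared error of singular value thresholding by $(n/m)^{s/(2s+d)}$. Borgs et al. (2017) also treat sparse data. Nearest-neighbor bounds (Li et al., 2020; Sadhukhan et al., 2024) need $m\gg n^{3/2}$.

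The latent-variable results do not require our non-degeneracy condition, and they target constant noise. Their bounds decay only as a power of $n/m$. We know of no earlier polynomial-time guarantee of error $n^{-\Omega(1)}$ from $n\operatorname{polylog} n$ entries of an unknown finitely smooth model, even with non-degeneracy and with exact, uncorrupted entries.

**Borrowed techniques:** Mao et al. (2018) reduce the variance of win counts in stages for noisy sorting. Chan and Airoldi (2014) use degrees as coordinates for smoothing. Our score update is a control-variate estimator, related to the doubly robust estimator of Dwivedi et al. (2022). We also use local polynomials in redundant coordinates (Bickel and Li, 2007) and the loss of Huber (1964). Appendix A.6 adapts standard lower-bound arguments (Tsybakov, 2009; Chen et al., 2018). The new ingredients are the multiscale iteration, its handling of corruption, and the lower bound in Appendix A.7.

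## 3 Problem Setting and Solution Approach

### 3.1 Notation

Let $Q=[0,1]^d$, and let $|\cdot|$ be the maximum norm on vectors. For $s\ge1$ put $k=\lceil s\rceil-1$. The $C^s$ norm is the maximum of the sup norms of the derivatives of order at most $k$ and the $(s-k)$-Hölder seminorms of those of order $k$. So $s=1$ means Lipschitz. Projection onto $[-\lambda,\lambda]$ is written $\operatorname{clip}_\lambda$. Positive constants $c,C$ depend only on $d$, $s$ and the constant $A$ below, and may change between occurrences.

### 3.2 Smooth Choice Models

**Assumption 1.** Response $i$ beats $j$ with probability $P_{ij}=f(x_i,x_j)$. The positions $x_i\in Q$ and the function $f:Q^2\to[0,1]$ are unknown, and $f(x,y)+f(y,x)=1$. For some $A\ge2$:

1. *(Smoothness)* $\|f\|_{C^s}\le A$.
2. *(Spread)* Every open or closed axis-parallel cube in $Q$ of side $\ell\ge\ell_n:=(A\log n/n)^{1/d}$ contains between $n\ell^d/A$ and $An\ell^d$ positions.
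3. *(Non-degeneracy)* One of the following holds.
   - *Monotone case:* $d=1$, and $f(x,y)-f(x',y)\ge(x-x')/A$ whenever $x>x'$.
   - *Separated case:* $s>1$, and $\int_Q|f(x,y)-f(x',y)|\,dy\ge|x-x'|/A$ for all $x,x'$.

For suitable $A$, independent positions with density bounded above and below are spread with high probability. The separated case imposes no transitivity.

### 3.3 Characterization of the Adversary

**Assumption 2.** Before sampling, an adversary who knows the model and the algorithm chooses a symmetric set $B\subseteq[n]^2$ with at most $\alpha n$ elements per row. It assigns an arbitrary law on $[0,1]$ to each pair in $B$.

This is the bounded-degree condition of Nguyen et al. (2024), with no restriction on magnitudes.

We observe $m$ independent samples $(i,j,Y)$, with $(i,j)$ uniform on $[n]^2$. If $(i,j)\in B$, then $Y$ follows the adversary's law. Otherwise the sample is *honest*, and $Y$ is the fraction of $K$ independent comparisons won by $i$. We allow $K=\infty$, meaning $Y=P_{ij}$. The algorithm knows $d,s,A,K$, the bound $\alpha$, and which case holds. Define
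$$\sigma=\min\Big\{1,\,3\sqrt{\tfrac{\log n}{K}}\Big\},\qquad \nu=\frac{\log^2n}{m},\qquad \gamma=\alpha+\sqrt{n\nu},$$
$$\delta=\nu^{s/2d}+(\sigma^2\nu)^{s/(2s+2d)}+\gamma\sigma .$$
By Hoeffding's inequality, the honest noise $\xi=Y-P_{ij}$ is centered and sub-Gaussian with variance proxy at most $\sigma^2$, and $\Pr(|\xi|>\sigma)\le2n^{-18}$.

Without a parametric model, some entries cannot be repaired.

**Claim 1 (Unrecoverable entries).** Let $A$ be large enough in terms of $d,s$, and let $C\log n/n\le\alpha\le1$. There are two instances with the same data distribution whose matrices differ by at least $c\alpha^{s/d}$ in at least $c\alpha n$ entries of some row.

To locate such entries, let $N_a(\rho)=\{i:|x_i-x_a|\le\rho\}$. Let $\alpha_{ab}(\rho)$ be the fraction of $N_a(\rho)\times N_b(\rho)$ that lies in $B$. For $\rho\ge\ell_n$, spread gives $|N_a(\rho)|\asymp n\min\{\rho,1\}^d$. There are at most $\alpha n|N_a(\rho)|$ pairs $(i,j)\in B$ with $i\in N_a(\rho)$, and each contributes to $|N_j(\rho)|$ values of $b$. Hence, for every $a$,
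$$\sum_b\alpha_{ab}(\rho)\le C\alpha n. \tag{1}$$

### 3.4 Solution Approach

A response's average results against a few groups of opponents serve as its coordinates. Accurate coordinates let us fit the matrix locally. An accurate fit lets us subtract the effect of the particular opponents drawn, which improves the coordinates. Each round reduces both errors by a constant factor.

The adversary can ruin an $O(\alpha)$ fraction of the local fits, and we do not try to detect which. Every fit is constrained to be a polynomial with bounded coefficients. The ruined fits then cause a small *smooth* distortion of the coordinates, and smoothly distorted coordinates work as well as the original ones. Each response keeps its own coordinate system, so different distortions never have to be reconciled.

## 4 Partially Observed and Adversarially Corrupted Setting

### 4.1 Algorithm

Let $T=\lceil\log_2n\rceil$. Split the samples into $2T+3$ batches of size $m_0=\lfloor m/(2T+3)\rfloor$. Each step that reads data uses one new batch. For constants $q,R,H,\Gamma,\Lambda$ fixed in the analysis, put
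$$\tau_t=\max\{2^{-t},(\Lambda\delta)^{1/s}\},\qquad \lambda_t=H(\sigma+\tau_t^s),\qquad \varepsilon_t=\Gamma\gamma(\sigma+\tau_t^s).$$
Let $\mathcal G$ be the set of polynomials on $\mathbb R^{2q}$ of degree at most $k$ with coefficients in $[-R,R]$. Each response $a$ maintains sets $U_a\subseteq V_a\subseteq[n]$ and coordinates $z^a_i\in\mathbb R^q$ for $i\in V_a$. When $a,b$ are fixed, write
$$G[i,j]=G(z^a_i-z^a_a,\;z^b_j-z^b_b).$$

**Procedure 1 (Test vectors).** In the monotone case, set $q=1$ and $w_j=1$. Otherwise, cluster the rows of a truncated SVD of the data into at most $q$ groups, as specified in Appendix A.1. Let $w_j\in\{0,1\}^q$ indicate the group of $j$.

**Procedure 2 (Local fits).** For every $(a,b)$, let $G_{ab}\in\mathcal G$ minimize $\sum\operatorname{Huber}_{\lambda_t}(Y-G[i,j])$, summed over the batch samples in $U_a\times U_b$. Here $\operatorname{Huber}_\lambda$ is the convex loss with derivative $\operatorname{clip}_\lambda$.

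**Procedure 3 (Score update).** For every $a$, $i\in U_a$ and $j\in[n]$, compute $g^a_{ij}=G_{aj}(z^a_i-z^a_a,0)$. Then set
$$z^a_i\leftarrow\frac1n\sum_{j=1}^nw_j\,g^a_{ij}+\frac n{m_0}\sum_{(i,j,Y)}w_j\operatorname{clip}_{2\lambda_t}(Y-g^a_{ij}).$$
The second sum runs over the batch samples whose first response is $i$.

**Algorithm 1 (CHART).**

1. Run Procedure 1.
2. For all $a,i$, set $V_a=[n]$ and $z^a_i=\frac n{m_0}\sum_{(i,j,Y)}w_jY$.
3. For $t=0,\dots,T$:
   - In the monotone case, whenever $i\in V_a$ and $|z^a_i-z^a_a|>2\varepsilon_t$, record that the response with the larger coordinate is preferred.
   - Set $U_a=\{i\in V_a:|z^a_i-z^a_a|\le\tau_t\}$ for all $a$, and run Procedure 2.
   - If $t<T$, run Procedure 3 and set $V_a\leftarrow U_a$ for all $a$.
4. Return $\widehat P_{ab}=G_{ab}(0,0)$. In the monotone case, also return a ranking consistent with the records, if one exists.

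### 4.2 Analysis

Throughout this section, Assumptions 1 and 2 hold and
$$\alpha\le\alpha_0,\qquad C_0\,n\log^2n\le m\le n^2. \tag{2}$$
The constants are chosen in the order $q,R,H,\Gamma,\Lambda$, followed by $\alpha_0$ and $C_0$. Taking $\alpha_0$ small and $C_0$ large makes $\gamma$ as small, and $n$ as large, as we need. In particular $\tau_0=1$ and $\tau_T^s=\Lambda\delta$.

For $\tau=\tau_t$ and $M=m_0\tau^{2d}$, the three terms of $\delta$ give
$$M\ge c\Lambda^{2d/s}\log n,\qquad \tau^d\ge\Lambda^{d/s}\frac{\log n}n,\qquad \sigma\sqrt{\frac{\log n}M}\le C\tau^s, \tag{3}$$
$$\varepsilon_t\le\Gamma(\Lambda^{-1}+\gamma)\tau^s\le\tau^s/4. \tag{4}$$
The constants in the lemmas below do not depend on $\Gamma$ or $\Lambda$, provided $\Lambda$ is large and (4) holds. Proofs are in the appendix.

**Lemma 1 (Test scores are coordinates).** There is a constant $\kappa\in(0,1)$ such that, with probability at least $1-n^{-5}$, the map $Z(x)=\frac1n\sum_jw_jf(x,x_j)$ satisfies $|Z(x)-Z(x')|\ge2\kappa|x-x'|$ on $Q$. In the monotone case, $Z$ is increasing.

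Call $\Phi:Q\to\mathbb R^q$ a *chart* if $\|\Phi-Z\|_{C^s}\le c_0$, where $c_0\le1$ is small enough to make $\Phi-Z$ a $\kappa$-Lipschitz map. For a constant $L\ge1$, every chart satisfies
$$\|\Phi\|_{C^s}\le A+1,\qquad \kappa|x-x'|\le|\Phi(x)-\Phi(x')|\le L|x-x'|.$$

Call round $t$ *sound* if at its start, for every $a$, we have $V_a\supseteq N_a(\tau_t/2L)$ and there is a chart $\Phi_a$ with
$$|z^a_i-\Phi_a(x_i)|\le\varepsilon_t\quad\text{for all }i\in V_a.$$
We now drop the index $t$ and write $\alpha_{ab}=\alpha_{ab}(2\tau/\kappa)$. In a sound round, (4) implies
$$N_a(\tau/2L)\subseteq U_a\subseteq N_a(2\tau/\kappa). \tag{5}$$

**Lemma 2 (Polynomials in a chart).** For a suitable $R$, the following hold in a sound round for every $(a,b)$, uniformly over $(i,j)\in U_a\times U_b$.

1. Some $G^*\in\mathcal G$ satisfies $|G^*[i,j]-P_{ij}|\le C\tau^s$.
2. For every $G\in\mathcal G$ there is a polynomial $p$ on $\mathbb R^{2d}$ of degree at most $k$ with $|G[i,j]-p(x_i,x_j)|\le C\tau^s$.

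**Lemma 3 (Robust local fit).** For suitable constants $H$ and $c_*$, the following holds in a sound round with conditional probability at least $1-n^{-5}$. Every $(a,b)$ with $\alpha_{ab}\le c_*$ satisfies
$$\max_{(i,j)\in U_a\times U_b}|G_{ab}[i,j]-P_{ij}|\le\min\{\lambda,\;C(\tau^s+\sigma\alpha_{ab})\}.$$

**Lemma 4 (Refinement).** Suppose round $t<T$ is sound and the conclusion of Lemma 3 holds. For a suitable $\Gamma$, round $t+1$ is sound with conditional probability at least $1-n^{-5}$.

**Theorem 1 (Robust completion under an unknown model).** There are constants $\alpha_0,C_0,c_*,C>0$, depending only on $d,s,A$, and a radius $\rho\asymp\delta^{1/s}$ with the following property. Under (2), with probability at least $1-n^{-3}$,
$$|\widehat P_{ab}-P_{ab}|\le C\big(\delta+\sigma\,\alpha_{ab}(\rho)\big)\quad\text{whenever }\alpha_{ab}(\rho)\le c_*.$$
Consequently, for every $\beta\in(0,1]$ with $\beta\ge C\alpha$, all but $\beta n$ entries of **every** row have error at most $C(\delta+\alpha\sigma/\beta)$. If $\alpha=0$, every entry has error at most $C\delta$.

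For example, take $m=\lceil C_0n\log^2n\rceil$ and $K\ge n^{s/d}\log n$. The error is then $O(n^{-s/2d})$ outside an $O(\alpha)$ fraction of each row.

**Remark 1 (Computational complexity).** CHART computes at most one SVD and solves $n^2(T+1)$ convex quadratic programs, each fitting a constant number of coefficients. The remaining work is $O(n^4)$ arithmetic operations.

**Remark 2 (Identifying corrupted comparisons).** Suppose $\alpha_{ab}(\rho)\le c_*$ for all pairs, as is typical of randomly placed corruptions. For a suitable $C$, flag a sample when $|Y-\widehat P_{ij}|>C(\delta+\sigma)$. With high probability no honest sample is flagged, and every sample with $|Y-P_{ij}|>2C(\delta+\sigma)$ is.

**Theorem 2 (Robust ranking under an unknown model).** In the monotone case, under (2), the following holds with probability at least $1-n^{-3}$. CHART returns a ranking that correctly orders every pair with
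$$|x_a-x_b|>C\big(\alpha+\sqrt{n\nu}\big)\big(\sigma+\nu^{s/2}\big).$$

For $K\le m^s$, this resolution is $(\alpha+\sqrt{n/m})/\sqrt K$ up to logarithms. Appendix A.6 shows that it cannot be improved in the sparse regime even when the model is known to be BTL.

## 5 Lower Bounds and Exact Ranking

**Theorem 3 (Minimax lower bounds).** Let $A$ be large enough in terms of $d,s$, let $n$ be large, and let $n\le m\le n^{3/2}/\log n$.

(a) For every estimator there is an instance of Assumptions 1 and 2 on which, with probability at least $1/7$, some row has at least $cn$ entries with error at least
$$c\Big[m^{-s/2d}+(mK)^{-s/(2s+2d)}+\frac{\alpha+\sqrt{n/m}}{\sqrt K}\Big].$$

(b) In the monotone case, let
$$0<\Delta\le c\Big[\frac{\alpha+\sqrt{n/m}}{\sqrt K}+\sqrt n\,(m\log n)^{-(s+1)/2}\Big].$$
For every algorithm there is an instance on which it misorders two responses at distance $\Delta$ with probability at least $1/7$. If $\Delta=1/n$, the positions can be taken to be a permutation of $1/n,2/n,\dots,1$.

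Part (a) matches Theorem 1, with constant $\beta$, up to logarithms. Part (b) likewise matches every term of Theorem 2 except $\alpha\nu^{s/2}$.

**Corollary 1 (Number of pairs for exact ranking).** Consider the monotone case, with $A$ and $n$ large and the positions an unknown permutation of $1/n,\dots,1$.

1. Let $s\ge2$ and $K\ge n^2\log n$, and let $\alpha$ be at most a small constant. Then $Cn\log^2n$ pairs give the exact ranking with probability at least $1-n^{-3}$.
2. Let $1\le s<2$, $\alpha=0$ and $K=\infty$. Then $Cn^{3/(s+1)}\log^2n$ pairs suffice. With at most $cn^{3/(s+1)}/\log n$ pairs, every algorithm fails on some instance with probability at least $1/7$.

## 6 Application to Standard Ranking Models

Given spread positions, the following models satisfy Assumption 1.

**Unknown link:** Let $f(x,y)=F(x-y)$, where $F\in C^s$, $F(t)+F(-t)=1$ and $F'\ge c$. This is the monotone case, and it includes BTL and Thurstone.

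**Low rank under an unknown link:** Let $f(x,y)=F(x^\top Jy)$, with $F$ as above, $s>1$, and $J$ a fixed invertible skew-symmetric matrix. Then $|f(x,y)-f(x',y)|\ge c|(x-x')^\top Jy|$. The integral of the right side over $y$ is a norm of $x-x'$, which gives separation.

**BTL mixtures:** Let $f(x,y)=\sum_{l=1}^d\pi_lF(x_l-y_l)$, with $F$ logistic and fixed weights $\pi_l>0$ summing to one. For uniform $y$, the difference $f(x,y)-f(x',y)$ is a sum of independent terms $\pi_l(x_l-x'_l)g_l(y_l)$. Here $g_l(y)$ is the average of $F'(t-y)$ over $t$ between $x_l'$ and $x_l$.

Each $g_l$ is analytic, positive and vanishes at infinity, so it is not constant on $[0,1]$. By compactness its variance is at least $c$. The difference therefore has $L^2$ norm at least $c|x-x'|$ and sup norm at most $C|x-x'|$. Together these give separation.

## 7 Discussion

**Strength of the adversary:** The corruption is fixed before sampling, and the proof uses this to keep the batches independent. We do not treat an adversary who sees the sampled pairs. The constant $\alpha_0$ is small and depends on $d,s,A$.

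**Scope:** The dimension is fixed and the positions must be spread. Our results therefore do not subsume those for known models with growing rank or arbitrary scores. We report no experiments.

**Remaining gaps:** The logarithmic factors, the term $\alpha\nu^{s/2}$ in Theorem 2, and matching lower bounds for $m>n^{3/2}/\log n$ are left open.

## 8 Conclusions

Sparse, corrupted preference data can be repaired to polynomial accuracy without knowing a link function or assuming low rank. Smoothness, spread and non-degeneracy are enough, and the optimal estimation rate is attainable in polynomial time up to logarithms.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

The monotone case is immediate, with $\kappa=1/(2A)$. Consider the separated case.

For $x\ne x'$, let $\phi(y)=(f(x,y)-f(x',y))/|x-x'|$. This is an average of directional derivatives of $f$. Hence $|\phi|\le C$ and $|\phi(y)-\phi(y')|\le C|y-y'|^\theta$, where $\theta=\min\{1,s-1\}$. Tiling $Q$ by cubes of side between $\ell_n$ and $2\ell_n$ gives, for large $n$,
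$$\frac1n\sum_j|\phi(x_j)|\ge\frac1A\Big(\int_Q|\phi|-C\ell_n^\theta\Big)\ge\frac1{2A^2}. \tag{6}$$

*Pilot estimate.* Let $X=(n^2/m_0)\sum Ye_ie_j^\top$, summed over the batch. We use the matrix Bernstein inequality (Tropp, 2012). It states that independent centered $n\times n$ matrices $W_l$ with $\|W_l\|\le u$ satisfy
$$\Pr\Big(\Big\|\sum_lW_l\Big\|\ge t\Big)\le2n\exp\Big(-\frac{t^2}{2v+2ut/3}\Big),$$
where $v$ bounds both $\|\sum\mathbb EW_lW_l^\top\|$ and $\|\sum\mathbb EW_l^\top W_l\|$.

Take $u=2n^2/m_0$ and $v=n^3/m_0$. The row and column sums of the entrywise absolute value of $\mathbb EX-P$ are at most $\alpha n$, so $\|\mathbb EX-P\|\le\alpha n$. Thus $\|X-P\|\le C\gamma n$ with probability at least $1-n^{-5}$.

For an integer $S$, rounding positions to a grid gives a matrix $P'$ of rank at most $S^d$ with $\|P-P'\|_F\le Cn/S$. Let $\widehat X$ be the best rank-$S^d$ approximation of $X$. By optimality,
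$$\|\widehat X-P'\|_F^2\le2\langle X-P',\widehat X-P'\rangle\le2\big(\|P-P'\|_F+\sqrt{2S^d}\,\|X-P\|\big)\|\widehat X-P'\|_F.$$
So $\|\widehat X-P\|_F/n\le C(S^{-1}+S^{d/2}\gamma)$. This is below any prescribed constant if $S$ is a large constant and $\gamma$ is small.

*Clustering.* Measure distances between rows by $\|\cdot\|_2/\sqrt n$, and fix a small constant $r$. Tile $Q$ by a constant number $q_0$ of equal cubes, so that rows of $P$ from the same cube are within distance $r$. Call a response *accurate* if its rows in $\widehat X$ and $P$ are within $r$. By Markov's inequality, we can arrange that at most $rn/(2Aq_0)$ responses are inaccurate.

Procedure 1 calls a row of $\widehat X$ *dense* if at least $n/(2Aq_0)$ rows of $\widehat X$ lie within $3r$ of it. As centers it takes a maximal set of dense rows at mutual distances greater than $6r$. It assigns every row to its nearest center.

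The $3r$-balls around the centers are disjoint, so there are at most $q=\lceil2Aq_0\rceil$ centers. Every accurate response is dense, because of the accurate responses in its cube. It is therefore within $6r$ of its center. Two accurate members of a group thus have $P$-rows within $14r$, and by (6) their positions are within $28A^2r$. It follows that
$$\frac{\|Z(x)-Z(x')\|_1}{|x-x'|}=\sum_{\text{groups }I}\Big|\frac1n\sum_{j\in I}\phi(x_j)\Big|\ge\frac1{2A^2}-Cr^\theta-Cr\ge\frac1{4A^2}$$
for small $r$. Take $\kappa=1/(8A^2q)$. ∎

### A.2 Proof of Lemma 2

For $v=(x-x_a,\,y-x_b)$, put $\Psi(v)=(\Phi_a(x)-\Phi_a(x_a),\,\Phi_b(y)-\Phi_b(x_b))$. Members of $\mathcal G$ are uniformly Lipschitz on bounded sets. So by (4), $G[i,j]$ is within $C\tau^s$ of $G(\Psi(v))$ at $(x,y)=(x_i,x_j)$. By (5), $|v|\le C\tau$ at these points. Products of $C^s$ functions are $C^s$, so $\|G\circ\Psi\|_{C^s}\le C$. Taylor's theorem now gives part 2.

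For part 1, start with $G_0=P_{ab}$. If $k\ge1$, the lower Lipschitz bound gives $|D\Psi(0)v|\ge\kappa|v|$, which extends to boundary points by continuity. So $D\Psi(0)$ has a left inverse $E$ with $\|E\|\le C$.

Let $1\le l\le k$. Suppose the Taylor expansion of $f-G_{l-1}\circ\Psi$ at $v=0$ has no terms of degree below $l$, and let $p_l$ be its part of degree $l$. Set $G_l(u)=G_{l-1}(u)+p_l(Eu)$. Since $E\Psi(v)=v+o(|v|)$, this cancels the degree-$l$ part and creates no lower terms.

By induction, the coefficients of $G^*=G_k$ are bounded by a constant, which we take as $R$. The function $f-G^*\circ\Psi$ has bounded $C^s$ norm and zero Taylor polynomial of degree $k$. It is therefore $O(|v|^s)$. ∎

### A.3 Proof of Lemma 3

Condition on the earlier batches and fix $(a,b)$.

*Polynomials are large on some cell.* Choose cubes $I_a,I_b\subseteq Q$ of side $\tau/2L$ containing $x_a,x_b$. By (5), their responses lie in $U_a,U_b$. Rescale $I_a\times I_b$ to the unit cube. All position pairs from $U_a\times U_b$ then lie in a fixed bounded set.

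Norms on polynomials of degree at most $k$ are equivalent. So the supremum of such a polynomial on that bounded set, and its gradient on the unit cube, are both at most $C$ times its supremum on the unit cube. We can therefore split $I_a\times I_b$ into a constant number of equal cubic cells so that every such polynomial $p$ satisfies
$$|p|\ge c\max_{(i,j)\in U_a\times U_b}|p(x_i,x_j)|\quad\text{throughout some cell.} \tag{7}$$
By (3), the cells have side at least $\ell_n$.

*Concentration.* With probability at least $1-n^{-7}$, the batch samples in $U_a\times U_b$ satisfy the following.

- There are at most $CM$ of them, and each cell contains at least $cM$.
- At most $C(\alpha_{ab}M+\log n)$ are corrupted.
- Every honest one has $|\xi|\le\sigma$.
- Every polynomial $D$ on $\mathbb R^{2q}$ of degree at most $k$ has $\big|\sum_{\text{honest}}\xi\,D[i,j]\big|\le C\sigma\sqrt{M\log n}\,\|D\|$, where $\|D\|=\max_{U_a\times U_b}|D[i,j]|$.

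The first two follow from spread and Chernoff bounds, and the third from the noise tail. For the fourth, the functions $D[\cdot,\cdot]$ form a normed space of bounded dimension. By Auerbach's lemma it has a basis of unit vectors in which every $D$ has coefficients at most $\|D\|$ in absolute value. Apply the sub-Gaussian tail bound to each basis element, conditionally on the sampled pairs. A union bound then covers all $(a,b)$.

*Optimality.* Let $D=G_{ab}-G^*$ and $u=\|D\|$. For each sample let $e=Y-G^*[i,j]$. Take $H$ large enough that $\sigma+|G^*[i,j]-P_{ij}|\le\lambda/4$. Then $|e|\le\lambda/4$ on honest samples. First-order optimality over the convex set $\mathcal G$ gives $\sum\operatorname{clip}_\lambda(e-D)\,D\ge0$, that is,
$$\sum\big[\operatorname{clip}_\lambda(e)-\operatorname{clip}_\lambda(e-D)\big]D\le\sum\operatorname{clip}_\lambda(e)\,D. \tag{8}$$
On honest samples $\operatorname{clip}_\lambda(e)=\xi+O(\tau^s)$. By the events above and (3), the right side of (8) is at most
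$$CMu\big[\tau^s+\lambda(\alpha_{ab}+M^{-1}\log n)\big].$$

Every term on the left of (8) is nonnegative, and an honest term is at least $|D|\min\{|D|,\lambda/2\}$. Suppose $u$ exceeds a large multiple of $\tau^s$. Then Lemma 2(2) and (7) give a cell on whose pairs $|D|\ge cu$. If $c_*$ is small and $\Lambda$ is large, at least half of that cell's samples are honest. So the left side is at least $cMu\min\{u,\lambda\}$.

Whether or not $u$ is that large, we conclude that
$$\min\{u,\lambda\}\le C_1\big[\tau^s+\lambda(\alpha_{ab}+M^{-1}\log n)\big],$$
with $C_1$ independent of $H$. Take $H\ge4C_1$ and $c_*\le1/(4C_1)$, and take $\Lambda$ large enough that $M\ge4C_1\log n$. The right side is then at most $3\lambda/4$, so it bounds $u$ itself. By (3), it is also at most $C(\tau^s+\sigma\alpha_{ab})$. Adding the error of $G^*$ proves both bounds. ∎

### A.4 Proof of Lemma 4

Condition on all batches before the update, and fix $a$. Let $J=\{j:\alpha_{aj}\le c_*\}$. By (1), $|J^c|\le C\alpha n$. Define
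$$\Phi'_a(x)=\frac1n\sum_{j\in J}w_jf(x,x_j)+\frac1n\sum_{j\notin J}w_j\,G_{aj}\big(\Phi_a(x)-\Phi_a(x_a),0\big).$$
Since $G_{aj}\in\mathcal G$ and $\Phi_a$ is a chart, each summand has $C^s$ norm at most $C$, however wrong the fit is. Therefore
$$\|\Phi'_a-Z\|_{C^s}\le C|J^c|/n\le C\alpha\le c_0,$$
so $\Phi'_a$ is a chart. The comparison is with $Z$ rather than with the previous chart, so distortions do not accumulate over rounds.

Fix $i\in U_a$, and let $z'$ be the updated value of $z^a_i$. Its random part is a sum of $m_0$ independent terms. Each is bounded by $2\lambda n/m_0$ and is nonzero with probability at most $1/n$. Bernstein's inequality gives $|z'-\mathbb Ez'|\le C\lambda\sqrt{n\nu}$ with probability at least $1-n^{-7}$. Moreover,
$$\mathbb Ez'=\frac1n\sum_jw_j\mu_j,\qquad \mu_j=g^a_{ij}+\mathbb E\big[\operatorname{clip}_{2\lambda}(Y-g^a_{ij})\mid i,j\big].$$
We compare $\mu_j$ with the corresponding term of $\Phi'_a(x_i)$ in three cases.

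- **$j\in J$ and $(i,j)\notin B$.** Since $j\in U_j$, Lemma 3 gives $|g^a_{ij}-P_{ij}|\le\lambda$. Clipping therefore changes $Y-g^a_{ij}$ by at most $|\xi|\mathbf 1\{|\xi|>\sigma\}$. By Cauchy–Schwarz, $|\mu_j-P_{ij}|\le\sqrt2\,\sigma n^{-9}\le\gamma\sigma$.
- **$j\in J$ and $(i,j)\in B$.** There are at most $\alpha n$ such $j$, and $|\mu_j-P_{ij}|\le3\lambda$.
- **$j\notin J$.** There are at most $C\alpha n$ such $j$. Here $\mu_j$ is within $2\lambda$ of $g^a_{ij}$, which by (4) is within $C\tau^s$ of $G_{aj}(\Phi_a(x_i)-\Phi_a(x_a),0)$.

Summing these bounds and using $\tau_t\le2\tau_{t+1}$,
$$|z'-\Phi'_a(x_i)|\le C\gamma(\sigma+\tau_t^s)\le2^sC\gamma(\sigma+\tau_{t+1}^s).$$
This is at most $\varepsilon_{t+1}$ when $\Gamma\ge2^sC$. By (5), the new set $V_a=U_a$ contains $N_a(\tau_{t+1}/2L)$. A union bound over $(a,i)$ finishes the proof. ∎

### A.5 Proofs of Theorems 1 and 2 and Corollary 1

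*Theorem 1.* Given the test vectors, the initial coordinate $z^a_i$ has mean within $\alpha$ of $Z(x_i)$. By Bernstein's inequality, all these coordinates are within $C\sqrt{n\nu}$ of their means with probability at least $1-n^{-5}$. So round 0 is sound with $\Phi_a=Z$, for large $\Gamma$.

By Lemmas 1, 3 and 4, all rounds are sound and satisfy the conclusion of Lemma 3, except with probability $(2T+3)n^{-5}\le n^{-3}$. Apply Lemma 3 in round $T$ at $(i,j)=(a,b)$, with $\rho=2\tau_T/\kappa$. The statement about rows follows from (1) and Markov's inequality.

*Theorem 2.* Work on the same event. Every chart is increasing, so every record is correct and a consistent ranking exists. Suppose $a,b$ never receive a record. Since $2\varepsilon_t\le\tau_t$, response $b$ remains in $V_a$ throughout. Round $T$ then gives
$$\kappa|x_a-x_b|\le4\varepsilon_T=4\Gamma\gamma(\sigma+\Lambda\delta).$$
The middle term of $\delta$ is a weighted geometric mean of $\sigma$ and $\nu^{s/2}$. Hence $\delta\le2(\sigma+\nu^{s/2})$, which proves the theorem.

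*Corollary 1.* In part 1, $\sigma+\nu^{s/2}\le4/n$. The resolution in Theorem 2 is then below $1/n$ once $\gamma$ is a small enough constant. In part 2 the resolution is $C\sqrt n\,\nu^{(s+1)/2}$, which is below $1/n$ at the stated $m$. The lower bound is Theorem 3(b) with $\Delta=1/n$, since fewer samples cannot help. ∎

### A.6 Proofs of Claim 1, Theorem 3(a) and the First Term of Theorem 3(b)

It suffices to prove each term separately. Let $f_0$ be the uniform BTL mixture of Section 6, which for $d=1$ is BTL. For large $A$, any function
$$f_0(x,y)+g(x,y)-g(y,x),\qquad\|g\|_{C^s}\le c, \tag{9}$$
is smooth and non-degenerate as in Assumption 1, with values in $[1/5,4/5]$. On this range, the Kullback–Leibler (KL) divergence between $\operatorname{Bin}(K,p)$ and $\operatorname{Bin}(K,p')$ is at most $CK(p-p')^2$. Fix positions that remain spread when two of them are moved. For $d=1$, take $x_i=i/n$.

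*Bumps.* Pack $[0,\frac13]^d\times[\frac23,1]^d$ with disjoint cubes of side $h$, where $2\ell_n\le h\le c$. In each cube place a smooth bump that is supported inside it and equals $ch^s$ on the concentric cube of half the side. Every signed sum of these bumps is an admissible $g$ in (9).

For Claim 1, use one bump with $h=c\alpha^{1/d}$. It changes at most $\alpha n$ entries per row, so the adversary can make all changed entries follow $f_0$. This gives the same data law as the uncorrupted instance $f_0$. Spread gives the required number of differing entries.

For the first two terms of (a), take independent uniform signs and
$$h=c\max\{m^{-1/2d},\,(mK)^{-1/(2s+2d)}\}.$$
A cube and its mirror image receive at most $Cmh^{2d}$ samples in expectation. By a union bound and by Pinsker's inequality, flipping one sign changes the data law in total variation by at most
$$\min\big\{Cmh^{2d},\;C\sqrt{mKh^{2s+2d}}\big\}\le1/2.$$
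The half-size cubes contain at least $cn^2$ pairs, and each has error at least $ch^s$ with probability at least $1/4$. So with probability at least $1/7$, at least one eighth of them do. Some row then contains $cn$ such pairs.

*Swaps.* Use $f_0$, and place two responses $u,v$ at distance $\Delta$ along the first axis. Compare this instance with the one in which they are swapped. The swap changes $P_{uj}$ by at least $c\Delta$ for all $j\ne u,v$. It changes only entries involving $u$ or $v$, each by at most $C\Delta$. If the two data laws are within total variation $1/2$, then both the row estimate and the order of $u,v$ fail with probability at least $1/4$ under one of the hypotheses.

Without corruption, the KL divergence is at most $C(m/n)K\Delta^2$. This handles $\Delta\le c\sqrt{n/(mK)}$.

It remains to treat $\Delta\le c\alpha/\sqrt K$ with $\alpha\ge\sqrt{n/m}\ge n^{-1/4}$. Put $\theta=\alpha/2$. For each unordered pair involving $u$ or $v$, the two honest laws $\mu_0,\mu_1$ are within total variation $\theta$. The measure $(1-\theta)\max\{\mu_0,\mu_1\}$ has mass at most one. So there are laws $\mu_0',\mu_1'$ with
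$$(1-\theta)\mu_0+\theta\mu_0'=(1-\theta)\mu_1+\theta\mu_1'.$$
Under each hypothesis, corrupt each such pair independently with probability $\theta$, using the corresponding law. The budget is respected with probability $1-o(1)$. The two data laws agree unless one of these pairs is sampled twice, which has probability at most $Cm^2/n^3=o(1)$. ∎

### A.7 Proof of the Second Term of Theorem 3(b)

We use no corruption and reveal the exact probability of each sampled pair, which can only help the algorithm. Put
$$h=(m\log n)^{-1/2},\qquad \eta=ch^s/\sqrt{\log n}.$$
We must treat $\Delta\le c\eta\sqrt{n/m}$. Note that $\Delta\le h$ and $1/n\le h$. Let $x_0$ be a grid point nearest $1/2$, occupied by $u$. Move the next response $v$ to $x_0+\Delta$. Hypothesis 0 is this configuration, and hypothesis 1 swaps $u$ and $v$.

*A random model.* Let $\chi$ be smooth, equal to 1 on $[-1,1]^2$ and supported in $[-2,2]^2$. For each integer $l$ with $lh\in[0,1]$ and $|lh-x_0|\ge5h$, and each multi-index $\omega$ of order at most $m$, define
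$$\varphi_{l,\omega}(x,y)=\chi(t)\,(t/4)^\omega,\qquad t=\Big(\frac{x-x_0}h,\frac{y-lh}h\Big).$$
Let $g_\zeta=\eta\sum\zeta_{l,\omega}\varphi_{l,\omega}$, with $\zeta$ a standard Gaussian vector, and define $f_\zeta$ by (9).

The $C^s$ norms of $\chi(t)(t/4)^\omega$ have a bounded sum over $\omega$. The supports for different $l$ have bounded overlap. With probability $1-o(1)$, all coordinates of $\zeta$ are $O(\sqrt{\log n})$, and then $f_\zeta$ is admissible. Conditioning on this event changes total variation by $o(1)$, so we may work with the unconditioned Gaussian.

*The sampled pairs.* Represent each sample by its pair of positions, listing the one closer to $x_0$ first. At such a point, $f_\zeta=f_0+g_\zeta$. Call a sample *special* if it involves $u$ or $v$. Except with probability $C(mh/n+m^2/n^3)=o(1)$, both of the following hold.

- In every special sample, the opponent is more than $7h$ from $x_0$.
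- No response is sampled twice against the $O(1)$ responses within $1/n$ of $x_0$ or $x_0+\Delta$.

Fix sampled pairs with these properties. Let $p^0_e$ and $p_e$ be the points of sample $e$ under hypotheses 0 and 1. They coincide unless $e$ is special. A special point $p_e$ is at distance at least $1/n$ from every other sampled point $p_{e'}$.

*Interpolation.* For each special $e$, choose $l(e)$ such that $p_e$ has rescaled coordinates $t\in[-1,1]^2$. For each other sampled point $p_{e'}$ within $4h$ of $p_e$, take an affine function of one coordinate that equals 1 at $p_e$ and 0 at $p_{e'}$. Use the coordinate in which the two points differ most. In the variable $t/4$, its coefficients have $\ell_1$ norm at most $6h/|p_e-p_{e'}|$.

This norm is submultiplicative. Multiplying the factors gives a coefficient vector $\mathbf v_e$, supported on the block $l(e)$, with
$$\|\mathbf v_e\|_2\le\frac1\eta\prod_{e'\ne e:\;|p_{e'}-p_e|\le4h}\frac{6h}{|p_e-p_{e'}|}.$$
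The function $g_{\mathbf v_e}$ equals 1 at $p_e$ and 0 at every other sampled point, since the more distant points lie outside its support.

*Coupling.* Define
$$\zeta'=\zeta+\sum_{e\text{ special}}\mathbf v_e\big(f_\zeta(p_e^0)-f_\zeta(p_e)\big)=(I+E)\zeta+\mathbf r,$$
where the matrix $E$ and the vector $\mathbf r$ depend only on the sampled pairs. Then $f_{\zeta'}(p_e)=f_\zeta(p^0_e)$ for every sample. So the total variation between the two data laws is at most that between the laws of $\zeta'$ and $\zeta$.

Each difference $f_\zeta(p_e^0)-f_\zeta(p_e)$ is affine in $\zeta$. Its constant term is at most $C\Delta$ in absolute value, and its linear part has norm at most $C\eta\Delta/h\le C\Delta$. Vectors in different blocks are orthogonal. If $k_e$ other points lie within $4h$ of $p_e$, then at most $1+k_e\le2^{k_e}$ special samples use block $l(e)$. Cauchy–Schwarz within each block gives
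$$\|\mathbf r\|_2^2+\|E\|_F^2\le\frac{C\Delta^2}{\eta^2}\sum_{e\text{ special}}\ \prod_{e'\ne e}W(p_e,p_{e'}). \tag{10}$$
Here $W(p,p')=72h^2/\max\{|p-p'|,1/n\}^2$ if $|p-p'|\le4h$, and $W(p,p')=1$ otherwise.

Now average the right side of (10) over the unconditioned independent pairs. For fixed $p$, summing over the two-dimensional grid gives
$$\mathbb E\,W(p,p_{e'})\le1+Ch^2\log n=1+C/m.$$
Each sample is special with probability at most $4/n$. So the sum in (10) has expectation at most $(4m/n)(1+C/m)^m\le Cm/n$. By Markov's inequality, with probability at least $0.9$ the right side of (10) is at most $C\Delta^2m/(n\eta^2)$. Our choice of $\Delta$ makes this an arbitrarily small constant.

When $\|E\|_F\le1/2$, the KL divergence of the law of $\zeta'$ from that of $\zeta$ is
$$\tfrac12\|\mathbf r\|_2^2+\tfrac12\|E\|_F^2+\operatorname{tr}E-\log\det(I+E)\le C\big(\|\mathbf r\|_2^2+\|E\|_F^2\big).$$
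By Pinsker's inequality, and adding the excluded events, the two data laws are within total variation $1/2$. Every algorithm therefore misorders $u,v$ with probability at least $1/4$ on some admissible instance. ∎
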